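# Limits of Trapping Results for Dynamics in Games: Almost Hamiltonian Cycles and Sharp Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness results for game dynamics assert that play is eventually trapped in some set of action profiles. We study how far such results can be improved for games with $N$ players and $m$ actions each. For simultaneous best responses and $N\ge3$, we construct exact potential games in which a single cycle, with unique best responses throughout, contains a fraction $1-O(m^{-cN})$ of all profiles. Here $c>0$ is absolute, and an extra factor $(1-1/m)^3$ is lost when $N$ is odd and $m$ is even. For fixed $N\geq 3$ and $m\to\infty$, a fraction $1-o(1)$ is reached even with a common payoff in $\{0,1\}$. For sequential play in games within distance $\delta$ of a potential game, we determine the supremum of the regret on sinks of the dynamics. For better responses it is exactly $\delta m^N$, unless $N=2$ and $m$ is odd, when it is $\delta m(m-1)$. For best responses it is $\Theta(\delta\min\{m^N,Nm^{N-1}\})$.

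## 1 INTRODUCTION

In a finite potential game, players who improve one at a time reach a Nash equilibrium (NE) [3]. This conclusion can fail when the utilities are perturbed, and also when the players move together. One then looks for a small set that eventually contains the path of play.

Arefizadeh, Arefizadeh, Etesami and Bolouki [1] give such sets in both situations, and use them as the domain on which the dynamics are compared with a contraction. Let $\mathcal A$ be the set of profiles and $\delta$ the distance to a potential game. Their Theorem 2 places sequential play in the set of $\delta|\mathcal A|$-NE. Their Theorem 3 places simultaneous play in a superlevel set of the potential, whose level depends on the step lengths and on a Taylor remainder. Both sets can be very large. We ask how much of this is a loss in the analysis and how much is a property of the dynamics.

### 1.1 Related Work

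The bound $\delta|\mathcal A|$ is due to Candogan, Ozdaglar and Parrilo [2], for both better and best responses with randomly selected players. The limit sets of these processes are the sinks of [4]. Our upper bounds use the argument of [2], which sums utility gains around a cycle. The number $Nm^{N-1}$ of lines of the profile space appears in Durand and Gaujal's analysis of the running time of best responses in exact potential games [5]. Recent lower bounds for learning in potential games, such as [9], also concern the time needed to converge. Our question concerns the limit set.

For simultaneous updates, Goles and Olivos [6] and Poljak and Sůra [7] proved that threshold and plurality dynamics with symmetric pairwise influences have period at most two. Cycles of length two also describe random two-player potential games [8]. We know of no earlier potential games whose simultaneous cycles contain almost all profiles, and of no earlier determination of the optimal factors in [2].

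We borrow two techniques: the joining of cycles from the theory of shift registers [10], and the undoing of a computation from reversible computing [11].

### 1.2 Contributions

- For sinks of better responses, the factor $|\mathcal A|$ is exactly optimal, except for two players with an odd number of actions. We find the exact factor in that case too (Theorem 1).
- For sinks of best responses, the factor improves to $\min\{m^N,Nm^{N-1}\}$. This is optimal up to an absolute constant for all $N,m\geq2$, and asymptotically exact when $N=o(m)$ (Theorem 1).
- For fixed $N\ge3$ and $m\to\infty$, simultaneous best responses can cycle through almost all profiles of a game with a common payoff in $\{0,1\}$ (Theorem 2). In such a game, a trapping set of any shape must contain almost all of $\mathcal A$, even if it may depend on the initial profile.
- With general potentials, the same holds whenever $N\ge 3$ and $|\mathcal A|\to\infty$, provided that $N$ is even, $m$ is odd, or $m\to\infty$ (Theorem 3). This includes an even number of players with two actions each.

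### 1.3 Organization

Sections 2 and 3 set up the problem. Section 4 treats sequential and then simultaneous updates. Section 5 compares the two in one perturbed game, and Section 6 concludes. Three combinatorial proofs are deferred to Appendix I.

## 2 Notions and Terminology

There are $N\ge2$ players with $m\ge2$ actions each, so $|\mathcal A|=m^N$. When convenient, we identify the actions with $\mathbb Z_m$. The *$i$-line* through a profile $a$ is the set $\{b:b_{-i}=a_{-i}\}$. There are $Nm^{N-1}$ lines. The *distance* between two profiles is the number of players whose actions differ.

**Definition 1** (Potential game, [3]). A game with utilities $u_i$ has the exact potential $\phi$ if $u_i(b)-u_i(a)=\phi(b)-\phi(a)$ whenever $a,b$ lie on a common $i$-line. Every function $\phi$ is the potential of the game with $u_i=\phi$ for all $i$.

**Definition 2** (Near-potential game, [2]). A game is *$\delta$-near-potential* if there is a function $\phi$ with
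$$|u_i(b)-u_i(a)-(\phi(b)-\phi(a))|\le\delta$$
whenever $a,b$ lie on a common $i$-line. Equivalently, its maximum pairwise difference from some potential game is at most $\delta$.

The *regret* of a profile is the largest gain that one player can obtain by deviating from it. Thus an $\epsilon$-NE is a profile of regret at most $\epsilon$.

**Definition 3** (Sinks). The *better response graph* has an arc $a\to b$ when $a,b$ lie on an $i$-line and $u_i(b)>u_i(a)$. The *best response graph* keeps the arcs for which $b$ maximizes $u_i$ on that line. A *sink* is a strongly connected component that no arc leaves.

**Definition 4** (Simultaneous best response). A profile $a$ is *regular* for $\phi$ if $\phi$ has a unique maximizer on each line through $a$. In that case we define $Z_\phi(a)$ by
$$Z_\phi(a)_i=\arg\max_{b_i}\phi(b_i,a_{-i}).$$

## 3 Problem Formulation

Let $R_{\rm better}(N,m)$ be the supremum of $\text{regret}(a)/\delta$ over all $\delta>0$, all $\delta$-near-potential games, and all profiles $a$ in sinks of the better response graph. Define $R_{\rm best}(N,m)$ in the same way. By [2], both are at most $m^N$.

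Let $\Pi(N,m)$ be the largest length of a cycle of $Z_\phi$ that consists of regular profiles, over all $\phi$. Such a cycle does not depend on tie-breaking, and it survives all sufficiently small perturbations of the utilities. Our goal is to estimate these three quantities.

**Remark 1.** Theorem 2 of [1] is worded for an arbitrary order of play, but it needs a restriction such as the one to sinks. Consider three players with two actions. Let $\phi=1$ at $000$ and $111$, and $\phi=0$ elsewhere. Along the cycle
$$100\to110\to010\to011\to001\to101\to100,$$
give each mover a bonus $\delta$ at the profile she moves to. Every move is a best response and the players take turns, yet the regret is always $1-\delta$. This resembles Powell's example for coordinate descent [13].

## 4 Main Results for Dynamics in Games

### 4.1 Better/Best Response Dynamics in Sequential Games

We first reduce the lower bounds to the construction of cycles in $\mathcal A$.

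**Definition 5.** A *path* is a sequence of distinct profiles $a^0,\dots,a^n$ in which each step changes the action of one player, the *mover*. It is *fresh* if, for each $t$, the line through $a^{t-1}$ and $a^t$ contains no $a^s$ with $s<t-1$.

A further move $a^n\to a^0$ closes the path into a *cycle* of length $n+1$. A cycle is *alternating* if cyclically consecutive moves have different movers. It is *fresh* if it is alternating and its path is fresh.

Consecutive movers along a fresh path are automatically different.

**Lemma 1.** *An alternating cycle of length $n+1$ implies $R_{\rm better}\ge n+1$. If it is fresh, then also $R_{\rm best}\ge n+1$.*

*Proof.* Fix $0<\eta<1$. Set $\phi(a^t)=-t(1-\eta)$, and set $\phi=-n-2$ off the cycle. Let $u_i=\phi+1$ at the profiles that the cycle enters by a move of player $i$, and let $u_i=\phi$ elsewhere. This game is $1$-near-potential.

Since the cycle alternates, a mover has no bonus at the profile she leaves. Hence each move of the path gains $\eta$, and the closing move gains $n(1-\eta)+1$. No improving move leaves the cycle, so its profiles form a sink of the better response graph.

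Suppose that the cycle is fresh. Apart from $a^{t-1}$ and $a^t$, the line of the $t$-th move contains only later profiles and profiles off the cycle. All of these pay the mover less than $a^t$ does. The closing move gives utility $1$, the largest in the game. Thus all moves are best responses, and the same set is a sink of the best response graph. Letting $\eta\to0$ proves both claims. ∎

The next lemma is proved in Appendix I.

**Lemma 2.** *The longest alternating cycle has length $m(m-1)$ if $N=2$ and $m$ is odd. Otherwise it has length $m^N$.*

Long fresh cycles are harder to find, because a visited profile blocks the lines through it. We arrange that it only blocks lines that the cycle would never use.

**Lemma 3.** *Let $N\ge3$ and $m\ge3375$. There is an alternating cycle of length at least $N(m-1372)^{N-1}$ such that every line used by a move contains exactly two of its profiles. In particular, the cycle is fresh. Moreover, it uses two $1$-lines whose fixed coordinates differ in at least two places.*

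*Proof.* Let $g=\lfloor m^{1/3}\rfloor\ge15$. Since $m\le2g^3$, we can map the actions onto the grid $\{1,\dots,g\}^3$ with at most two actions per point. Write $v\sim v'$ if the images of $v$ and $v'$ are at $\ell_\infty$-distance at most $3$. Each action is related to at most $686$ actions, including itself.

Put $n=N-1$. Let $\mathcal P$ be the set of words $s=(s_1,\dots,s_n)$ of actions in which no two cyclically consecutive letters are related. Choosing the letters in order gives $|\mathcal P|\ge(m-1372)^n$.

Number the players modulo $N$. Let $(i;s)\in\mathbb Z_N\times\mathcal P$ denote the $i$-line on which player $i+j$ plays $s_j$ for $1\le j\le n$. We call these lines *admissible*. Lemma 9 in Appendix I orders all admissible lines cyclically, with every transition of the form
$$(i;s_1,\dots,s_n)\to(i+1;s_2,\dots,s_n,s_1'),\qquad s_1'\sim s_1.\tag{1}$$

The two lines in (1) meet at the profile $a$ with $a_i=s_1'$ and $a_{i+j}=s_j$. In this profile, $i$ and $i+1$ are the only neighboring players with related actions. So the profile determines its transition, and the profiles of different transitions are distinct. In their cyclic order, they form an alternating cycle of length $N|\mathcal P|$.

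On an admissible $k$-line, no two neighboring players other than $k$ have related actions. Hence the profile of (1) lies on no admissible line except the two in (1). Each admissible line therefore contains exactly two profiles of the cycle.

Finally, a word in $\mathcal P$ and its cyclic shift differ in all $n\ge2$ places. This gives the last claim. ∎

When players outnumber actions, we stack copies of a fresh path. The proof is in Appendix I.

**Lemma 4.** *Let $m\ge3$, and let $*$ and $\dagger$ be two actions of player 1. Suppose that $M$ players have a fresh path with $n$ moves on which player 1 never plays $\dagger$ and plays $*$ exactly at the two ends. Suppose also that the distance $d$ between the ends satisfies $(m-1)^d>2m$. Then, for every $N>M$, there is a fresh cycle for $N$ players of length at least $nm^{N-M}$.*

**Theorem 1.** *Let $N,m\ge2$ and $\mu=\min\{m^N,Nm^{N-1}\}$.*

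1. *If $N=2$ and $m$ is odd, then $R_{\rm better}(N,m)=m(m-1)$. Otherwise $R_{\rm better}(N,m)=m^N$.*
2. *There is an absolute constant $c_0>0$ such that $c_0\mu\le R_{\rm best}(N,m)\le\mu$. The upper bound is exact if $N=2$ or $m=2$.*
3. *If $m\ge3375$, then $R_{\rm best}(N,m)\ge(1-1372N/m)\,Nm^{N-1}$.*

*Proof.* We begin with the upper bounds. In a sink of either graph, choose a profile $a$ and a player $i$ with the largest possible deviation gain. We may assume that this gain is positive. Take a shortest directed cycle that starts from $a$ with a best response of $i$.

The changes of $\phi$ around this cycle sum to zero. The movers' gains are positive, and their sum is therefore at most $\delta$ times the length of the cycle. So the regret of $a$ satisfies the same bound.

In the better response graph, this cycle alternates. The second mover is not $i$, who has just played a best response. The last mover is not $i$, since otherwise the profile preceding $a$ would have larger regret. Any other two consecutive moves of one player could be merged. Lemmas 1 and 2 now give part 1.

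In the best response graph, the cycle uses no line twice. Otherwise there would be an arc from the start of the earlier move to the end of the later one, giving a shorter cycle of the required kind. Its length is thus at most $\mu$.

For the lower bounds on $R_{\rm best}$, we apply Lemma 1.

- If $m=2$, the cycle of Lemma 2 is fresh, since each line has two points.
- If $N=2$, the staircase $(0,0),(1,0),(1,1),\dots,(m-1,m-1),(0,m-1)$ is a fresh cycle of length $2m$.
- If $N\ge3$ and $m\ge3375$, Lemma 3 gives $R_{\rm best}\ge(1-1372/m)^{N-1}Nm^{N-1}$. This proves part 3. It also proves part 2 when $N\le m$.
- If $N>m\ge3377$, apply Lemma 3 with $M=m$ players and $m-2$ actions, reserving $*$ and $\dagger$. Delete the moves on the two $1$-lines provided by that lemma, and keep the longer remaining arc. Extend its ends along these lines to the action $*$. This path is fresh and has $d\ge2$. Lemma 4 gives a fresh cycle of length at least
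$$\tfrac m2(m-1374)^{m-1}m^{N-m}=\Omega(m^N).$$
- If $3\le m<3377$ and $N>4$, use a four-player path with movers $1,2,3,4,1$, on which player 1 leaves $*$ for a third action and then returns. It is fresh and has $d=3$. Lemma 4 gives length at least $5m^{N-4}=\Omega(m^N)$.

Finitely many pairs $(N,m)$ remain. For these, a fresh cycle of length four suffices. ∎

### 4.2 Simultaneous Update Dynamics with Many Actions

For two players, a cycle $(x^t)$ of regular profiles has length at most two. Indeed, the sequence
$$\phi(x_1^t,x_2^{t+1}),\quad \phi(x_1^{t+2},x_2^{t+1}),\quad \phi(x_1^{t+2},x_2^{t+3}),\quad\dots$$
is nondecreasing and periodic, hence constant. Uniqueness of best responses then gives $x^{t+2}=x^t$ for all $t$.

With a third player, cycles can be almost as long as $|\mathcal A|$. We use the following criterion.

**Lemma 5.** *Let $F$ be a permutation of a set $C\subseteq\mathcal A$ with two properties.*

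1. *For $a\in C$, the action $F(a)_i$ is determined by $a_{-i}$.*
2. *For $a\in C$ and $j\ne i$, the $j$-line through $(F(a)_i,a_{-i})$ does not meet $C$.*

*Then there is $\phi:\mathcal A\to\{0,1\}$ such that every $a\in C$ is regular, $\phi(a)=0$, and $Z_\phi(a)=F(a)$.*

*Proof.* Let $\phi$ be the indicator of the profiles $(F(a)_i,a_{-i})$, over all $a\in C$ and all $i$. By property 2, none of them lies in $C$. Consider an $i$-line that meets $C$. By property 2, each of its profiles of value $1$ arises from player $i$. By property 1, there is exactly one. ∎

**Theorem 2.** *Fix $N\ge3$. For all sufficiently large $m$, there is $\phi:\mathcal A\to\{0,1\}$ such that $Z_\phi$ has a cycle of regular profiles, on which $\phi=0$, of length at least*
$$\bigl(1-2N(4N+5)\,m^{-1/(2N+1)}\bigr)\,m^N.$$

*Proof.* We cover most profiles by a few long cycles, and then join these cycles using a few extra actions.

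*Step 1: a few long cycles.* Put $s=m^{1/(2N+1)}$, $\nu=\sqrt m/s$ and $m_0=m(1-3/s)$. By Chebyshev's estimate, $(\nu,2\nu]$ contains $\Omega(\nu/\log\nu)$ primes, which is more than $s$ for large $m$. We can therefore select at most $s$ distinct odd primes from this interval whose sum $\kappa$ satisfies
$$\sqrt{m_0}-2\nu<\kappa\le\sqrt{m_0}.$$
Let $\sigma$ be a permutation of a set $\Sigma$ of size $\kappa$ whose orbit sizes are these primes.

An *ordinary* action is a pair $a_i=(l_i,r_i)\in\Sigma^2$. We call its entries *tokens*. With players numbered modulo $N$, define
$$(Ta)_i=(\sigma r_{i-1},\,\sigma l_{i+1}).$$
Let $C_0$ consist of the ordinary profiles whose $2N$ tokens lie in different orbits of $\sigma$. Then
$$|C_0|\ge(\kappa-4N\nu)^{2N}\ge\bigl(1-2N(4N+5)/s\bigr)m^N.$$

The map $T$ permutes $C_0$, and $T^2$ applies $\sigma^2$ to every token. By the Chinese remainder theorem, the profiles of $C_0$ with a prescribed orbit for each token form one cycle of $T^2$. Hence $T$ has $Q\le s^{2N}=m/s$ cycles on $C_0$. We will also use the following fact:
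$$\text{for }b\in C_0\text{ and every }i,\text{ the tokens of }(Tb)_i\text{ and of }b_i\text{ lie in different orbits.}\tag{2}$$

*Step 2: joining the cycles.* Call $a\in C_0$ *positive* if the orbit of $r_2$ is smaller than that of $l_3$, and *negative* otherwise. The sign does not depend on $a_1$, and $T$ reverses it. Choose a positive profile $x^k$ on each cycle, for $k\in\mathbb Z_Q$, and *mark* the $1$-lines through these profiles.

Introduce new actions $\alpha_\ell,\beta_\ell$ for each marked line $\ell$, and $\gamma_k,\omega_k$ for each $k$. Player 1 receives the $\alpha$'s and $\omega$'s. The other players receive the $\beta$'s, $\gamma$'s and $\omega$'s. Each player now has at most $\kappa^2+3Q\le m$ actions, and we add unused actions to reach $m$.

Set $F(a)=Ta$ for $a\in C_0$ off the marked lines. For $a\in C_0$ on a marked line $\ell$, let $F$ follow the detour
$$a\to\underbrace{(\alpha_\ell,(Ta)_{-1})}_{\rm I}\to\underbrace{(\sigma^2a_1,\beta_\ell,\dots,\beta_\ell)}_{\rm II}.$$
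If $a$ is none of the $x^k$, the next profile is $Ta$. If $a=x^k$, the detour continues as
$${\rm II}\to\underbrace{((Tx^k)_1,\gamma_k,\dots,\gamma_k)}_{\rm III}\to\underbrace{(\omega_k,\dots,\omega_k)}_{\rm IV}\to Tx^{k+1}.$$
All detour profiles are distinct. For form I, this holds because $T$ is injective and $(Ta)_1$ is constant on $\ell$. Let $C$ consist of $C_0$ and the detour profiles. Then $F$ is a single cycle on $C$. It remains to verify the hypotheses of Lemma 5.

*Step 3: property 1.* Suppose that player 1 sees only ordinary actions. She plays $\alpha_\ell$ if her line is a marked line $\ell$, and follows $T$ otherwise. This agrees with the move out of form I: the profile $Ta$ is negative, so its $1$-line is unmarked, and $(T^2a)_1=\sigma^2a_1$. If she sees $\beta_\ell$, she plays $(Ta)_1$, which depends only on $\ell$.

Any other player follows $T$ if she sees only ordinary actions, and plays $\beta_\ell$ if she sees $\alpha_\ell$. In form II she sees both $\sigma^2a_1$ and $\beta_\ell$, because $N\ge3$. These determine $a$, and hence her move.

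In forms III and IV, every player sees $\gamma_k$ or $\omega_k$, which determines the whole profile.

*Step 4: property 2.* Let $w$ arise from a profile of $C$ by updating player $i$ alone, and let $j\ne i$. We must show that no profile of $C$ agrees with $w_{-j}$.

First note that if a profile of $C$ is ordinary outside coordinate $j$, then its tokens outside $j$ lie in different orbits. Indeed, it belongs to $C_0$, or it has form I and $j=1$. We now distinguish six cases.

- *The profile $w$ is ordinary.* Then $w=((Tb)_i,b_{-i})$ with $b\in C_0$. Player $i$ shares an orbit with each of her two neighbors, and at least one of them is not $j$. The observation above excludes a match.
- *The source is $a\in C_0\cap\ell$ and $w=(\alpha_\ell,a_{-1})$.* A match must have form I and come from some $b\in C_0\cap\ell$. By (2), $(Tb)_{-1}$ differs from $b_{-1}=a_{-1}$ in every coordinate, so there is no match.
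- *The source has form I and $i\ne1$.* Then $w_{-j}$ contains $\beta_\ell$ together with either $\alpha_\ell$ or an ordinary action of a player other than 1. No profile of $C$ does.
- *The source has form II and $i=1$.* A match must have form II and come from some $b\in C_0\cap\ell$ with $\sigma^2b_1=(Ta)_1=(Tb)_1$. This contradicts (2).
- *The source has form II and $i\ne1$.* Since $w_i\ne\beta_\ell$, there is no match if $w_{-j}$ contains $\beta_\ell$. Otherwise $N=3$ and $w_{-j}=(\sigma^2a_1,w_i)$. If $w_i=(Ta)_i$, these two ordinary actions share an orbit, so there is no match. If $w_i=\gamma_k$, then $a=x^k$, and a match with form III would contradict (2).
- *The source has form III or IV.* Then $w_{-j}$ contains $\omega_k$ together with a different action. No profile of $C$ does.

Lemma 5 completes the proof. ∎

**Remark 2.** With payoffs in $\{0,1\}$, the omitted fraction is at least $1/m$. Every $1$-line that meets a regular cycle contains a profile of value $1$. If that profile is regular, it is a fixed point, so it cannot lie on a cycle of length greater than one.

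### 4.3 Simultaneous Update Dynamics with Many Players

When $m$ is fixed, we cannot set actions aside. Instead, we make each cycle pass through a profile with an empty neighborhood, where the potential can be changed freely.

**Lemma 6.** *Let $Z_\phi$ permute a set $C$ of regular profiles. Suppose that each cycle contains a profile at distance at least $3$ from all other profiles of $C$. Then there is $\phi'$ for which $C$ is a single cycle of regular profiles.*

*Proof.* Choose such a profile $x^k$ on each cycle, with $k$ running cyclically, and put $z^k=Z_\phi(x^{k+1})$. Take $B>\max\phi$. Set $\phi'(x^k)=B$, and set $\phi'(z_i^k,x^k_{-i})=B+1$ whenever $z_i^k\ne x_i^k$. Leave all other values unchanged.

The changes made for $x^k$ are within distance $1$ of it. They therefore lie on no line through another profile of $C$. So $x^k$ is regular and is sent to $z^k$, while the remaining profiles of $C$ keep their best responses. This joins all the cycles. ∎

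The next lemma lets one group of players control another.

**Lemma 7.** *Let $X$ and $Y$ be the profile sets of two disjoint groups. Let $\psi:X\to\mathbb R$, and let $\chi_x:Y\to\mathbb R$ for each $x\in X$. There is $\phi$ such that, whenever $x$ is regular for $\psi$ and $y$ is regular for $\chi_x$, the profile $(x,y)$ is regular for $\phi$ and*
$$Z_\phi(x,y)=(Z_\psi(x),Z_{\chi_x}(y)).$$

*Proof.* Take $\phi(x,y)=\psi(x)+\epsilon\chi_x(y)$, with $\epsilon>0$ small enough to preserve every strict inequality between values of $\psi$. ∎

A *register of width $h$* is a group of $2h$ players, with profile $(p,q)\in\mathbb Z_m^h\times\mathbb Z_m^h$. Define the swap and the shifts by
$$S(p,q)=(q,p),\qquad \tau_v(p,q)=(p+v,q-v).$$
For the potential $\#\{k:q_k=p_k+v_k\}$, every profile is regular and the best response map is $S\tau_v$. By Lemma 7, the vector $v$ may be any function of the current profile of a controlling group. Note that $S\tau_vS=\tau_{-v}$.

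**Lemma 8.** *Let $n\ge2$ and $e\ge1$. For $2n+4e$ players, there are a potential and a set $X_0$ of regular profiles, of density at least $1-nm^{1-n}$, that is a union of cycles of length $2m^e$. Distinct profiles on the same cycle are at distance at least $4$.*

*Proof.* Start with a register of width $n$ that applies $S$. Keep the profiles with $p_k\ne q_k$ for at least two indices $k$. They have the stated density and form cycles of length two.

Now add $e$ registers of width two, one at a time. Before adding a register, select one profile on each existing cycle. The new register applies $S\tau_{(1,1)}$ at the selected profiles and $S$ elsewhere. The existing period is even, so over one such period the new register is shifted by $\tau_{\pm(1,1)}$. The period is therefore multiplied by $m$.

Consider two profiles that are $t$ steps apart, with $0<t<2m^e$. If $t$ is odd, they differ in at least four coordinates of the first register. Otherwise write $t=2m^{k-1}j$ with $1\le k\le e$ and $m\nmid j$. The $k$-th added register is then shifted by $\tau_{\pm(j,j)}$, which changes all four of its coordinates. ∎

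**Theorem 3.** *There are absolute constants $c,K>0$ such that, for all $N\ge3$ and $m\ge2$,*
$$\Pi(N,m)\ge\theta\,\bigl(1-K|\mathcal A|^{-c}\bigr)\,|\mathcal A|.$$
*Here $\theta=1$ if $N$ is even or $m$ is odd, and $\theta=(1-1/m)^3$ otherwise.*

*Proof.* For $N<1000$, the claim follows from Theorem 2 with $c=1/(2\cdot10^6)$. The finitely many cases that it does not cover are absorbed into $K$. So let $N\ge1000$ and $h=\lfloor N/100\rfloor$.

*Step 1: a clock.* Reserve $4h$ players for two registers of width $h$, with joint profile set $Y$. The remaining players form the *clock*, with profile set $X$.

If $N$ is even, apply Lemma 8 to the clock with $e=16h$. If $N$ is odd, first remove three clock players and apply the lemma to the rest. In both cases the first register has width $n\ge h$.

For the three removed players, let $m'$ be the largest odd integer at most $m$, and identify $m'$ of their actions with $\mathbb Z_{m'}$. Give them potential $1$ when their actions lie in $\mathbb Z_{m'}$ and sum to zero, and potential $0$ otherwise. On $\mathbb Z_{m'}^3$, all profiles are regular, and the best response map is
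$$(p,q,r)\mapsto(-q-r,\,-p-r,\,-p-q).$$
Its determinant is $-2$, so it is a permutation. We run it independently of the other clock players.

We obtain a set $X_0\subseteq X$ of regular clock states, of density at least $\theta(1-Nm^{1-h})$. It is a union of cycles whose lengths are multiples of $H=2m^{16h}$. States that are $t$ steps apart, with $0<t<H$, are at distance at least $4$.

*Step 2: isolating one profile.* Write $y=(y_1,y_2)\in Y$, and let $S$ now swap both registers. Let $O\subseteq Y$ consist of the profiles for which both halves of $y_1$ have at least three nonzero entries. Then
$$S(O)=O,\qquad |O|\ge(1-2h^2m^{2-h})|Y|.$$

A *gate* is a permutation $G$ of $Y$ that shifts one register by a vector depending on the other. Its inverse is also a gate. By Lemma 7, $SG$ is the best response map of a potential for which every profile is regular. So $G$ can be carried out in two steps, by applying $SG$ and then $S$.

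Fix $y=(v,w)\in O$ with $v=(p,q)$. Put $v'=\tau_{-p}v=(0,p+q)$ and $w'=\tau_{(1,\dots,1)}w$. Define two gates:

- $G_1$ applies $\tau_{-p}$ to the first register if the second equals $w$;
- $G_2$ applies $\tau_{(1,\dots,1)}$ to the second register if the first equals $v'$.

Otherwise the gates do nothing. Thus $G_2G_1y=(v',w')$. Since the first half of $v'$ is zero,
$$(v',w')\text{ is at distance at least }3\text{ from }O.\tag{3}$$

Every point of $O$ whose second register differs from $w$ is fixed by both gates. Every other point of $O\setminus\{y\}$ still has second register $w$ after $G_2G_1$, and $w$ is at distance $2h$ from $w'$. Hence $(v',w')$ is at distance at least $3$ from all other points of $G_2G_1(O)$.

The sequence $G_1,G_2,G_2^{-1},G_1^{-1}$ takes eight steps. It isolates the image of $y$ after four steps and then restores every profile. Concatenating these sequences over all $y\in O$ gives a *program* of $8|O|\le H$ steps.

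*Step 3: placing the programs.* On each clock cycle, choose a starting state uniformly and independently. Call the $8|O|$ consecutive states beginning there *active*. Using Lemma 7, let $Y$ follow the program at the active states and apply $S$ at all other states.

Call a clock cycle *bad* if one of its active states is within distance $2$ of an active state of another cycle. A ball of radius $2$ contains at most $(Nm)^2$ states, and each state is active with probability at most $8|Y|/H$. So a given cycle is bad with probability at most
$$8|Y|\,(Nm)^2\,\frac{8|Y|}{H}=32N^2m^{2-8h}.$$
Fix a choice for which the bad cycles cover at most this fraction of $X_0$, and discard them.

For each remaining clock cycle, take the orbits of all profiles $(x,y)$ with $x$ its starting state and $y\in O$. Let $C$ be the union of these orbits. Clock cycles have even length, so one full turn acts as the identity on $Y$. The orbits are therefore disjoint cycles of regular profiles. Above each inactive state of a remaining clock cycle, the fiber of $C$ is exactly $O$.

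*Step 4: joining the cycles.* Consider the orbit of $(x,y)$ halfway through the eight steps devoted to $y$. Its profile has the form $(\bar x,v',w')$, with $\bar x$ active. By Step 2, it is at distance at least $3$ from all other profiles of $C$ above $\bar x$.

Every other state of $X_0$ within distance $2$ of $\bar x$ is inactive. On the same clock cycle this follows from Step 1. On other cycles it holds because the cycle of $\bar x$ is not bad. By (3), the profiles of $C$ above these states are also at distance at least $3$ from $(\bar x,v',w')$.

Lemma 6 now turns $C$ into a single cycle. Adding the three losses gives
$$|C|\ge\theta\,(1-35N^2m^{2-h})\,m^N.$$
Finally, $2-h\le-0.007N$, and $N^2\,2^{-0.002N}$ is bounded. Thus $35N^2m^{2-h}=O(m^{-N/200})$, which completes the proof. ∎

## 5 Application to Perturbed Team Games

Fix $N\ge3$, let $m$ be large, and take the common payoff $\phi$ and the cycle $C$ of Theorem 2. We may think of the team as winning when $\phi=1$. Perturb the utilities arbitrarily, subject to the inequality of Definition 2 for this $\phi$ and some $\delta<1$.

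On every line, each winning profile still pays the mover at least $1-\delta$ more than each losing profile. For any initial profile in $C$, and hence for a fraction $1-o(1)$ of all initial profiles, the two update rules behave as follows.

*Sequential updates.* One best response by any player leads to a winning profile. No later improving move leaves the winning profiles, and each of them is a $\delta$-NE.

*Simultaneous updates.* The best responses on $C$ are unchanged by the perturbation. Play visits almost every profile of the game infinitely often, and the team never wins. At every step, every player could gain at least $1-\delta$ by moving alone.

In particular, the set supplied by Theorem 3 of [1] cannot be replaced, for $N\ge3$, by any general bound that excludes a fixed positive fraction of the profiles. This remains so as $\delta\to0$.

## 6 Conclusion

For sinks of sequential dynamics, we found the exact regret factor for better responses and its order for best responses. For simultaneous dynamics with at least three players, we showed that an exact potential is compatible with a cycle through almost all profiles of a large game, provided that $N$ is even, $m$ is odd, or $m$ is large.

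Two questions remain open. When $m$ is fixed and even and $N$ is odd, our construction covers only a constant fraction of the profiles, and we do not know whether parity is a real obstruction. We also do not know the true order of $m^N-\Pi(N,m)$.

## Appendix I

*Proof of Lemma 2.* Suppose that each profile is regarded as an edge joining two of the lines through it. A closed trail in the resulting graph on lines lists the profiles of an alternating cycle.

For $N=2$, this graph is $K_{m,m}$, and every alternating cycle arises from a closed trail. If $m$ is even, the graph is Eulerian. If $m$ is odd, a closed trail uses at most $m-1$ edges at each vertex. This bound is attained, because deleting a perfect matching leaves a connected Eulerian graph.

Next let $N=3$, with $m\ge5$ odd. A profile joins its $1$-line and $2$-line if its coordinates sum to $0$ modulo $m$. It joins its $2$-line and $3$-line if they sum to $1$, and its $1$-line and $3$-line otherwise. All degrees are $2$ or $m-1$, hence even.

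Walks of length three lead from the $1$-line $(\cdot,y,z)$ to $(\cdot,y+1,z+1)$ and to $(\cdot,y+1,z+2)$. These steps generate $\mathbb Z_m^2$, and every other line is adjacent to a $1$-line. So the graph is connected, and an Euler circuit gives the required cycle.

For $N=m=3$, an alternating cycle through all profiles is

110, 010, 000, 100, 120, 122, 112, 012, 011, 021, 020, 220, 222, 022, 002, 001, 201, 200, 210, 212, 202, 102, 101, 121, 221, 211, 111.

Finally, we pass from $N$ to $N+1$ players. Take an alternating cycle through all profiles and two of its moves $e_0,e_1$ with disjoint endpoints. Place a copy of the cycle in each layer $z=1,\dots,m$, where $z$ is the new player's action. For each $z<m$, delete $e_{z\bmod2}$ in layers $z$ and $z+1$, and join the corresponding endpoints across these layers. The result is a single cycle. It alternates because each profile meets at most one move of the new player. ∎

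**Lemma 9.** *In the notation of the proof of Lemma 3, the set $\mathbb Z_N\times\mathcal P$ has a cyclic ordering whose transitions all have the form (1).*

*Proof.* Let $\rho(i;s_1,\dots,s_n)=(i+1;s_2,\dots,s_n,s_1)$. This is a permutation whose transitions have the form (1). Call two elements *adjacent* if they differ only in $s_1$, and their two values of $s_1$ have grid images at $\ell_\infty$-distance at most $1$. We first show that adjacency connects all the cycles of $\rho$.

Given the other letters, the allowed values of $s_1$ are those whose images avoid two boxes of side at most $7$. This part of the grid is connected. Indeed, since $g\ge15$, each axis has a perpendicular plane that misses both boxes, and the union of three such planes is connected. Of the three axis-parallel lines through a point outside a box, at most one meets that box. So every allowed point lies on a line that misses both boxes, and this line meets one of the three planes.

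Using $\rho$ and its inverse, we can therefore change any one letter to any value allowed by its neighbors. Let $s,s'\in\mathcal P$. Replace each $s_j$ in turn by a value unrelated to its two current neighbors and to $s'_{j-1},s'_{j+1}$. This is possible because $4\cdot686<m$. Then replace the letters in turn by those of $s'$. All intermediate words lie in $\mathcal P$. Also, $\rho^n$ fixes the word and decreases $i$ by one. This proves connectivity.

Choose adjacent pairs that form a spanning tree on the cycles of $\rho$. These pairs form a forest on $\mathbb Z_N\times\mathcal P$, and the elements of each component differ only in $s_1$. The vertices of any finite connected graph can be ordered cyclically so that consecutive ones are at graph distance at most $3$ [12]. Let $\pi$ permute each component in such an order. Then all transitions of $\rho\pi$ have the form (1).

To see that $\rho\pi$ is a single cycle, compose $\rho$ with the cycles of $\pi$ one at a time. The elements of the next component lie on different current cycles, since the spanning tree contains no circuit. Cyclically exchanging their successors merges those cycles. Since the tree is spanning, one cycle remains at the end. ∎

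*Proof of Lemma 4.* List the profiles $z^1,\dots,z^J$ of the other $N-M$ players so that consecutive ones differ in one coordinate, for example in reflected Gray code order. Here $J=m^{N-M}$.

In each layer $z^k$, we run a copy of the given path and then, if $k<J$, move to $z^{k+1}$. We relabel the actions of players $2,\dots,M$ so that each copy starts where the previous one ended. The moves within a layer are fresh.

Once its start is fixed, a copy has $(m-1)^d$ possible ends. The line through $z^k$ and $z^{k+1}$ contains at most $m-2$ earlier layers. Each of them has only two visited profiles with $a_1=*$. Since $(m-1)^d>2m$, we can choose the end to differ from all of these in its first $M$ coordinates. The move to the next layer is then fresh as well.

Now replace $*$ by $\dagger$ in the very first and the very last profile. The first and last moves belong to player 1, so their lines do not change and the path remains fresh.

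Return from the last profile to the first along a shortest path, which stays in $\{a_1=\dagger\}$. Only the closing move of this return uses a line containing an earlier profile. Its mover is different from the preceding mover and from player 1. The result is a fresh cycle of length at least $nJ$. ∎
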